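# First-Fit Search, Random Interval Graphs and Advance Reservations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Requests arrive one at a time, and each is assigned permanently to the first server holding no request that conflicts with it. Suppose that $n$ requests are drawn independently from any fixed distribution on any measurable partial order, and that incomparable requests conflict. We show that this rule almost surely uses only $o(n)$ more servers than the best off-line assignment. In particular, first fit is asymptotically optimal for independent identically distributed intervals of positive length, although its worst-case ratio on interval graphs is at least $5$. For an arbitrary chordal graph presented in random order, we show that the excess is $O(n\log\log n/\log n)$ with high probability. Finally, we show that the uniform limit law for the server index in the $M/M/\infty$ system survives when customers reserve particular servers in advance, with independent lead times that are either zero or drawn from a density supported on a bounded interval and bounded away from zero there.

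**Keywords:** Queueing theory, interval graphs, first fit, chain partitions, advance reservations.

**Subject Classification:** 60K25, 68W27, 05C15

## 1. Introduction

This paper asks how many servers an ordered search wastes when customers do not present themselves in the order in which they are to be served.

Eschenfeldt, Gross and Pippenger [E] treat two subjects side by side. One is the random interval graph formed by the customers of a service system, introduced by Pippenger [P]. The other is the search for the first idle server in a sequence $\mathcal S_1,\mathcal S_2,\ldots$. For the $M/M/\infty$ system with load $\lambda$, they prove that the index $L$ of the server found is asymptotically uniform on $[0,\lambda]$, as Newell [N] had suggested.

The two subjects are connected, because the search colors the interval graph. It follows the *first-fit* rule: each vertex in turn receives the least color not already present on its neighbors. We write $\mathrm{FF}(G)$ for the number of colors used on a graph $G$, and $\chi(G)$ for its chromatic number. When intervals are presented in order of their left endpoints, these two numbers agree. When customers book ahead, this guarantee is lost.

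In the worst case the loss is large. The ratio $\mathrm{FF}/\chi$ on interval graphs can approach $5$ (Kierstead, Smith and Trotter [K3]), and a recent preprint [F1] bounds it by $3+2\sqrt2$. For the partition of a partial order into chains, the ratio is unbounded even at width two (Kierstead [K2]). For chordal graphs with $n$ vertices it has order $\log n$ (Irani [I], Albers and Schraink [A]).

Less is known for random orders of presentation; see Yoneda and Yoneda [Y2] for a recent account. Bosek, Gutowski, Lasoń and Przybyło [B] determined the behavior on forests, and proposed graphs of given degeneracy as a next case. Ye, Xu, Wang, Zheng and Li [Y1] observed that many disjoint copies of a bad example reproduce the worst case. Thus a random order is of no help on interval graphs when $n$ is very large compared with $\chi$. We shall show that in the opposite regime it removes almost all of the loss.

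Let $x_1,x_2,\ldots$ be independent requests with a common distribution on a measurable space, on which a measurable symmetric relation of *conflict* is given. Let $G_n$ be the graph on $\{1,\ldots,n\}$ in which distinct $i$ and $j$ are adjacent when $x_i$ and $x_j$ conflict. By Kingman's subadditive ergodic theorem [K4], almost surely
$$\frac{\chi(G_n)}{n}\to\kappa=\inf_{b\ge1}\frac{\mathrm{Ex}[\chi(G_b)]}{b}.\tag{1.1}$$

A *fall coloring* (Dunbar *et al.* [D2]) is a proper coloring in which every vertex has a neighbor of every color other than its own. We define the *fall ratio* of $G$ to be the largest value of $q/\chi(H)$, where $H$ is a nonempty induced subgraph of $G$ having a fall coloring with $q$ colors.

**Theorem 1.** *If almost surely every $G_n$ has fall ratio at most $c$, then almost surely*
$$\mathrm{FF}(G_n)\le c\,\chi(G_n)+o(n).\tag{1.2}$$
*In particular, if conflict is incomparability in a measurable strict partial order, then almost surely*
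$$\mathrm{FF}(G_n)=\chi(G_n)+o(n).\tag{1.3}$$
*If in addition some antichain has positive probability, then $\mathrm{FF}(G_n)/\chi(G_n)\to1$ almost surely.*

No regularity of the distribution or of the order is assumed. The last conclusion applies to every distribution on intervals of positive length. For example, on Scheinerman's random interval graph [S], whose chromatic number is asymptotic to $n/2$, first fit uses $n/2+o(n)$ colors.

It also applies to fleets of vehicles. Let a request be a trip in a separable metric space, with a departure time and a later arrival time that allow for the distance traveled. One trip precedes another if a vehicle can complete the first and then reach the origin of the second in time. Give each request the first vehicle whose schedule can accommodate it, however far that vehicle must go. For every distribution of independent trips, the resulting fleet is asymptotically as small as if all trips had been known in advance.

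For interval graphs we can dispense with independence and give a rate. A graph is *$d$-degenerate* if its vertices can be listed so that each has at most $d$ neighbors later in the list. Chordal graphs, and hence interval graphs, have this property with $d=\chi-1$.

**Theorem 2.** *Let the $n$ vertices of a $d$-degenerate graph $G$ be presented in uniformly random order, where $d<n$. With probability $1-O(n^{-3})$,*
$$\mathrm{FF}(G)\le d+O\!\left(\frac{n\log\log n}{\log n}\right).\tag{1.4}$$
*With the same probability, $\mathrm{FF}(G)\le(1+o(1))d$ if $(d\log n)/n\to\infty$, and $\mathrm{FF}(G)=O(d\log n/\log d)$ if $d\ge\log^3n$. The implied constants are absolute.*

Our third result returns to the stationary $M/M/\infty$ system, with arrival rate $\lambda$ and mean service time $1$. Each customer now announces its service interval a *lead time* $A$ before that interval begins. It reserves the first server $\mathcal S_L$ that is free throughout the interval, and reservations are never moved. The lead times are identically distributed, and are independent of each other and of the service intervals.

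**Theorem 3.** *Fix the distribution of $A$. Suppose that $A=0$ with probability $1-p$, where $0\le p\le1$, and that otherwise $A$ has a density that is bounded away from zero on a bounded subinterval of $[0,\infty)$ and vanishes outside it. Then for a typical customer, as $\lambda\to\infty$,*
$$\Pr[L>u\lambda]\to1-u\quad(0\le u\le1),\qquad \mathrm{Ex}[L^m]\sim\frac{\lambda^m}{m+1}\quad(m\ge1).\tag{1.5}$$
*Moreover, if $p>0$ and $\bar F(z)=\Pr[A>z]$, then $L/\lambda-\bar F(A)\to0$ in probability given $A>0$.*

The case $p=0$ is the limit law of [E]. If only $u\lambda$ servers are provided, (1.5) says that the limiting loss probability is the same as without reservations. The last assertion gives the reason: the search sorts the customers by lead time, so that each server receives its customers nearly in order of their starting times.

The idea behind Theorem 1 is related to *local pooling*, which Dimakis and Walrand [D1] introduced to prove the stability of longest-queue-first scheduling. The fall ratio is an analogue of the reciprocal of the local pooling factor of Joo, Lin and Shroff [J2]. Zussman, Brzezinski and Modiano [Z] identified graph classes with local pooling, including chordal and incomparability graphs. Those works concern finitely many queues. Here no two requests need be alike, and we replace their fluid limits by a choice among scales and a sampling argument.

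Two earlier results show the same tendency in special cases. Karande, Mehta and Tripathi [K1] proved that the Ranking algorithm with random arrivals finds nearly perfect matchings in bipartite graphs having many disjoint perfect matchings. Fleurke and van Enter [F2] proved that high layers become optimally dense in multilayer parking on three sites. For reservations of a single server, see Coffman, Jelenković and Poonen [C].

## 2. Independent Requests

This section is devoted to Theorem 1. We first verify that incomparability graphs have fall ratio $1$. In a fall coloring of such a graph with $q$ colors, each color class is a maximal chain. The least elements of these chains are minimal in the partial order, so they form an antichain of size $q$. Thus $\chi\ge q$, and the same argument applies to every induced subgraph.

Chordal graphs also have fall ratio $1$. They contain a vertex whose neighbors form a clique, and in a fall coloring this vertex has at least $q-1$ neighbors.

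For a graph $G$, let $\chi_b(G)$ be the average chromatic number of its induced subgraphs with $b$ vertices. We shall prove the following statement about individual graphs.

**Proposition.** *Fix $c\ge1$, an integer $b\ge1$ and $0<\varepsilon<1$, and let $n$ be sufficiently large. If a graph $G$ with $n$ vertices and fall ratio at most $c$ is presented in uniformly random order, then with probability at least $1-n^{-2}$,*
$$\mathrm{FF}(G)\le\left(\frac{c\,\chi_b(G)}{b}+5\varepsilon\right)n.\tag{2.1}$$

To deduce Theorem 1, note that the requests are exchangeable, so the proposition applies to $G_n$ in its natural order. By the Borel–Cantelli lemma, (2.1) almost surely holds for all large $n$. By the strong law for $U$-statistics, $\chi_b(G_n)\to\mathrm{Ex}[\chi(G_b)]$ almost surely. Letting $\varepsilon\to0$ and taking the infimum over $b$, we obtain (1.2) from (1.1). An antichain of probability $\pi$ gives $\kappa\ge\pi$, which proves the last assertion.

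One cannot replace $n\chi_b(G)/b$ by $\chi(G)$ in (2.1). The complement of $n/4$ disjoint four-vertex paths is an incomparability graph with $\chi=n/2$. First fit gives the two middle vertices of a path the same color with probability $1/4$, and so uses $9n/16$ colors on average.

The proof of the proposition has two parts. We first show that a coloring that is nearly a fall coloring cannot have too many colors. We then show that if first fit opens colors too quickly, its most recent colors form such a coloring.

Let $C_1,\ldots,C_s$ be disjoint nonempty independent sets in a graph. Call an ordered pair $(i,j)$ with $i\ne j$ *defective* if some vertex of $C_i$ has no neighbor in $C_j$.

**Lemma.** *Given $b$, $c$ and $\varepsilon$, there are $\gamma>0$ and $w_0$ with the following property. Suppose that $H$ has $w\ge w_0$ vertices and fall ratio at most $c$, and contains $s$ disjoint nonempty independent sets with at most $\gamma w^2$ defective pairs. Then*
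$$\frac sw\le\frac{c\,\chi_b(H)}b+\varepsilon.\tag{2.2}$$

*Proof.* Put $B=\lceil3/\varepsilon\rceil$, and discard the sets with more than $B$ vertices. At least $s-w/B$ sets remain. These sets, together with singletons for all other vertices, partition $H$ into *cells*. For a large constant $Q\le w$, select each cell independently with probability $Q/w$, and let $X$ be the union of the selected cells. We identify sets of vertices with the subgraphs they induce.

Among the selected sets $C_i$, delete one member of each defective pair. The survivors form a fall coloring of their union. Taking expectations gives
$$c\,\mathrm{Ex}[\chi(X)]\ge Q\left(\frac sw-\frac1B\right)-\gamma Q^2.\tag{2.3}$$

For an upper bound, let $S$ be the sum of $\chi(Y)$ over all $b$-element subsets $Y$ of $X$. A set meeting exactly $j$ cells lies in $X$ with probability $(Q/w)^j$. At most $w^j(bB)^b$ sets of size $b$ meet exactly $j$ cells. Therefore
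$$\mathrm{Ex}[S]\le\frac{Q^b}{b!}\chi_b(H)+O(Q^{b-1}),$$
where implied constants depend only on $b$ and $B$.

If $|X|\ge b$, divide $X$ at random into groups of size $b$ and a remainder of size less than $b$, and color these separately. This shows that
$$\chi(X)\le b+\frac{|X|}b\,\frac{S}{\binom{|X|}b}=b+\frac{S}{\binom{|X|-1}{b-1}}.$$
The variable $|X|$ has mean $Q$ and variance at most $BQ$. Hence the event $|X|<Q-Q^{2/3}$ has probability at most $BQ^{-1/3}$, and on this event $\chi(X)\le Q$. Using the preceding bound on the complementary event, we obtain
$$\mathrm{Ex}[\chi(X)]\le\frac{Q\,\chi_b(H)}b+O(Q^{2/3}).$$
Comparison with (2.3) yields
$$\frac sw\le\frac{c\,\chi_b(H)}b+\frac1B+O(cQ^{-1/3})+\gamma Q.$$
Choosing first $Q$ large and then $\gamma$ small proves (2.2). ∎

We now prove the proposition. Take $\gamma$ from the lemma, and fix an integer $R\ge2$ with $4/(\varepsilon R)\le\gamma$. A *window* is a set of consecutive arrivals. We need two concentration estimates, each for all windows of length $w\ge\sqrt n$.

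First, a given window $W$ is a uniformly random set of $w$ vertices, so $\mathrm{Ex}[\chi_b(W)]=\chi_b(G)$. Exchanging one vertex changes $\chi_b(W)$ by at most $b/w$. The martingale obtained by revealing the vertices of $W$ in turn therefore has differences at most $b/w$. By Azuma's inequality,
$$\chi_b(W)\le\chi_b(G)+\varepsilon/c\tag{2.4}$$
fails with probability $e^{-\Omega(w)}$.

Second, fix a set $C$ of at most $R$ vertices and an integer $0\le k\le n$. Let $N[C]$ consist of $C$ and its neighbors. Let $\xi_\tau$ indicate that the $\tau$-th arrival lies outside $N[C]$ and receives a color greater than $k$. Let $\pi_\tau$ be its conditional expectation given the earlier arrivals. Again by Azuma's inequality,
$$\sum_{\tau\in W}\xi_\tau\le\sum_{\tau\in W}\pi_\tau+\frac wR\tag{2.5}$$
fails with probability $e^{-\Omega(w)}$.

There are $O(n^{R+3})$ choices of $W$, $C$ and $k$. Thus, with probability at least $1-n^{-2}$, (2.4) and (2.5) hold for all of them. We assume this, suppose that (2.1) fails, and derive a contradiction.

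Let $M(t)$ be the number of colors used by the first $t$ arrivals, and put
$$\rho=\frac{c\,\chi_b(G)}b+3\varepsilon,\qquad n'=\lceil(1-\varepsilon)n\rceil.$$
The last $n-n'$ arrivals open at most $\varepsilon n$ colors, so $M(n')-\rho n'>\varepsilon n$. Choose $t\in\{0,\ldots,n'\}$ to maximize $M(t)-\rho t$, and stop the coloring at time $t$. Put $m=M(t)$, so that $m>\varepsilon n$, and let $C_1,\ldots,C_m$ be the color classes at that time.

For $1\le s\le m$, let $t_0$ be the last time with $M(t_0)=m-s$, and let $W_s$ be the window $(t_0,t]$. It contains the last $s$ color classes. Since $m-\rho t\ge m-s-\rho t_0$, we have
$$s\le|W_s|\le s/\rho.\tag{2.6}$$

We next choose $s$. For every vertex $v$ of $G$, whether or not it has arrived, let $h(v)$ be the least color absent from $v$ and its neighbors at time $t$. Put $s_i=R^i\lceil\sqrt n\,\rceil$ for $0\le i\le R$. These numbers are less than $m$ when $n$ is large. The $R$ sets
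$$\{v:\ m-s_i<h(v)\le m-s_{i-1}\},\qquad1\le i\le R,$$
are disjoint. Hence there is a value $s=s_i$ for which the set
$$Z=\{v:\ m-s<h(v)\le m-s/R\}$$
has at most $n/R$ members. Put $W=W_s$, $w=|W|$ and $k=m-s$.

We count the defective pairs $(i,j)$ among $C_{k+1},\ldots,C_m$. At most $2w/R$ of the indices $j$ satisfy $j>m-s/R$ or $|C_j|>R$. They account for at most $2w^2/R$ pairs.

For any other $j$, apply (2.5) with $C=C_j$. Consider a vertex $v$ whose arrival at a time $\tau\le t$ would make $\xi_\tau=1$. All of the colors $1,\ldots,k$ are already present on its neighbors, so $h(v)>k$. Since $v\notin N[C_j]$, we also have $h(v)\le j$. Thus $v\in Z$. The $\tau$-th arrival is chosen uniformly from at least $\varepsilon n$ vertices, so $\pi_\tau\le1/(\varepsilon R)$.

It follows that at most $2w/(\varepsilon R)$ vertices of $C_{k+1}\cup\cdots\cup C_m$ lie outside $N[C_j]$. This also bounds the number of $i$ for which $(i,j)$ is defective.

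In all there are at most $4w^2/(\varepsilon R)\le\gamma w^2$ defective pairs. The lemma, applied to $W$, together with (2.4) gives
$$\frac sw\le\frac{c\,\chi_b(G)}b+2\varepsilon<\rho.$$
This contradicts (2.6), and completes the proofs of the proposition and of Theorem 1.

## 3. Interval Graphs and Degenerate Graphs

We turn to Theorem 2. Suppose that the vertices of $G$ are divided into parts $V_1,\ldots,V_r$. For $v\in V_j$, let $N^+(v)$ be the set of its neighbors in $V_j\cup\cdots\cup V_r$. Suppose that $|N^+(v)|\le\Delta$ for all $v$, where $\Delta>0$. Let $0<\varepsilon<1$ and $\sigma=18(\log n)/\varepsilon$. We shall show that, with probability at least $1-n^{-3}$,
$$\mathrm{FF}(G)\le\frac{1+\varepsilon}{1-\varepsilon}\,\Delta+(r+1)\,\varepsilon^{-r}(\sigma+1).\tag{3.1}$$

For a window $W$, the variable $|N^+(v)\cap W|$ is hypergeometric with mean $\mu\le\Delta|W|/n$. It exceeds $\mu+x$ with probability at most $\exp(-x^2/(2\mu+2x/3))$ (see [J1, Theorems 2.1 and 2.10]). For $x=\varepsilon\mu+\sigma$, this is at most $e^{-\varepsilon\sigma/3}=n^{-6}$. Thus, with probability at least $1-n^{-3}$, all $v$ and $W$ satisfy
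$$|N^+(v)\cap W|\le(1+\varepsilon)\Delta|W|/n+\sigma.\tag{3.2}$$

Assume (3.2), and put $\rho=(1+\varepsilon)\Delta/((1-\varepsilon)n)$. Stop the coloring at a time $t\in\{0,\ldots,n\}$ that maximizes $M(t)-\rho t$, and put $m=M(t)$. Then $\mathrm{FF}(G)\le\rho n+m$, and (2.6) holds as before. By (3.2), each set $N^+(v)$ has at most $(1-\varepsilon)s+\sigma$ members in the last $s$ color classes.

Define the *depth* of a vertex of color $k$ to be $m+1-k$. Let $z_j$ be the least depth of a colored vertex in $V_1\cup\cdots\cup V_j$, or $m+1$ if there is none. Thus $z_0=m+1$ and $z_r=1$.

If $z_j<z_{j-1}$, some vertex $v\in V_j$ has depth $z_j$. By the first-fit rule, it has a neighbor at each depth strictly between $z_j$ and $z_{j-1}$. By the definition of $z_{j-1}$, all these neighbors lie in $N^+(v)$. Hence
$$z_{j-1}-z_j-1\le(1-\varepsilon)z_{j-1}+\sigma,$$
or equivalently
$$z_{j-1}\le(z_j+\sigma+1)/\varepsilon.$$
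This inequality also holds when $z_j=z_{j-1}$. Iterating it gives $m\le(r+1)\varepsilon^{-r}(\sigma+1)$, which proves (3.1).

Now let $G$ be $d$-degenerate. Cut the list in the definition of degeneracy into $r$ consecutive parts of size at most $\lceil n/r\rceil$. We may then take $\Delta=d+n/r$. For $1/\log n\le\varepsilon\le1/2$, choose
$$r=\left\lfloor\frac{\log n}{2\log(1/\varepsilon)}\right\rfloor.$$
The last term in (3.1) is $O(\sqrt n\log^3n)$, and so
$$\mathrm{FF}(G)\le(1+4\varepsilon)d+O\!\left(\frac{n\log(1/\varepsilon)}{\log n}\right).$$
Taking $\varepsilon=1/\log n$ gives (1.4). If $(d\log n)/n\to\infty$, letting $\varepsilon\to0$ sufficiently slowly gives $\mathrm{FF}(G)\le(1+o(1))d$.

For the remaining assertion, form the parts by repeatedly removing all vertices of current degree at most $4d$. Every subgraph has average degree at most $2d$, so each round removes at least half of the remaining vertices. We may therefore take $\Delta=4d$ and $r=\lfloor\log_2n\rfloor+1$, allowing empty parts.

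Choose $\varepsilon=d^{-1/(2r)}$. Then $\varepsilon\ge2^{-1/2}$ and $1-\varepsilon\ge(\log d)/(4r)$, so (3.1) gives
$$\mathrm{FF}(G)=O\!\left(\frac{d\log n}{\log d}+\sqrt d\,\log^2n\right).$$
The first term dominates when $d\ge\log^3n$. This completes the proof of Theorem 2.

## 4. Advance Reservations

In this section we prove Theorem 3. The plan is to show that short gaps between reservations force the customers to be nearly sorted by lead time, and that this sorting in turn forces the gaps to be shorter still.

We represent customers as the points $v=(x_v,U_v,D_v)$ of a Poisson process on $\mathbb R\times(0,1)\times(0,\infty)$ with intensity $\lambda e^{-D}\,dx\,dU\,dD$. Customer $v$ has service interval $[x_v,x_v+D_v)$ and lead time $a(U_v)$, and books at time $t_v=x_v-a(U_v)$. Here $a(u)=0$ for $u\ge p$, and $\bar F(a(u))=u$ for $0<u<p$.

By hypothesis, there are positive constants $\alpha$ and $K$ such that $0\le a\le\alpha$ and $a$ is strictly decreasing and $K$-Lipschitz on $(0,p)$. The function
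$$\varphi(z)=\bigl|\{u\in(0,p):a(u)>z\}\bigr|$$
is nonincreasing and uniformly continuous. It inverts the restriction of $a$ to $(0,p)$, and equals $p$ for $z\le0$. Since every busy period contains finitely many customers, the server $L_v$ assigned to $v$ is well defined.

We write $\langle f(v);E\rangle$ for the expected sum of $f(v)$ over the customers with $0\le x_v<1$ that satisfy the condition $E$. By Mecke's formula [L, Theorem 4.1] and stationarity, this is $\lambda$ times the corresponding expectation for one extra customer, added to the process at $x=0$ with independent marks $U$ and $D$. This extra customer is the typical customer of Theorem 3.

The *rate* of a class $E$ of customers is $\langle1;E\rangle$, and its *load* is $\langle D_v;E\rangle$. The class is *negligible* if its rate is $o(\lambda)$. This holds if and only if its load is $o(\lambda)$, as one sees by setting aside the customers with very small or very large $D_v$. Each server carries load at most $1$, and the customers with $U_v<u$ have load $u\lambda$. Consequently,
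$$\{U_v<u,\ L_v>u\lambda\}\text{ negligible}\ \Longrightarrow\ \{U_v>u,\ L_v\le u\lambda\}\text{ negligible}.\tag{4.1}$$

**Horizons and gaps.** The *horizon* of a server at a given time is the largest right endpoint among the intervals booked on it so far. Let $H_v$ be the first server whose horizon just before $t_v$ is at most $x_v$. Then $L_v\le H_v$. We call $v$ *leading* if $L_v=H_v$, and *filling* otherwise.

Let $\mathcal L_k$ be the set of leading customers of server $k$. They form a doubly infinite sequence, increasing both in starting time and in booking time. For $v\in\mathcal L_k$, let $e_v$ be the right endpoint of its predecessor in this sequence. We call $[e_v,x_v)$ the *gap* of $v$, and write $g_v$ for its length.

A filling customer lies in the gap of a leading customer $v$ that booked earlier. It starts after $t_v\ge x_v-\alpha$, so it lies within the last $\alpha$ units of that gap.

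Changing $D_v$ does not change $H_v$. There is a threshold $\theta_v\in[0,\alpha]$, also unaffected by $D_v$, such that $v$ is leading exactly when $D_v>\theta_v$.

Let $T_k(x)$ be the first time at which the horizons of servers $1,\ldots,k$ all exceed $x$. It is nondecreasing in both $k$ and $x$. Put
$$y_k(x)=\varphi(x-T_k(x)),\qquad y_0(x)=0,\qquad y_k=y_k(0).$$
When $v\in\mathcal L_k$ books, every lower server has horizon beyond $x_v$. Hence $T_k(x)=t_v$ throughout $[e_v,x_v]$, and
$$y_k(e_v)=\varphi(a(U_v)-g_v)\ge\min(U_v,p).\tag{4.2}$$

**Counting starts and ends.** For a customer added at $x=0$ with $U<p$, we have $H\le k$ exactly when $U\le y_k$, where $y_k$ is computed without that customer. Mecke's formula therefore gives, for $f\ge0$ and $w\ge0$,
$$\langle f(U_v);H_v=k,\ U_v<p,\ D_v>w\rangle=\lambda e^{-w}\,\mathrm{Ex}\int_{y_{k-1}}^{y_k}f(u)\,du.\tag{4.3}$$

Next let $B_k$ be the union of the disjoint intervals $[x_v+\theta_v,x_v+D_v)$ for $v\in\mathcal L_k$. Let $Y(x)\ge0$ be determined, in a translation-invariant way, by $x$ and the bookings on servers $1,\ldots,k-1$. We claim that
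$$\langle Y(e_v);v\in\mathcal L_k\rangle=\mathrm{Ex}[Y(0);0\in B_k]\le\mathrm{Ex}[Y(0)].\tag{4.4}$$
Indeed, an added customer with $H=k$ and $D>\theta$ changes no booking on a lower server, so it does not change $Y$. For fixed $Y$ and $\theta$,
$$\int_\theta^\infty Y(D)\,e^{-D}\,dD=\int_\theta^\infty e^{-D}\int_\theta^DY(x)\,dx\,dD.$$
The points $e_v$ are exactly the right endpoints of the members of $\mathcal L_k$. Thus Mecke's formula and stationarity yield (4.4). In particular, $\mathcal L_k$ has rate at most $1$.

To combine (4.2) with (4.4), we must replace $y_k$ by $y_{k-1}$. We shall show that
$$\sum_{1\le k\le\lambda}\langle y_k(e_v)-y_{k-1}(e_v);v\in\mathcal L_k\rangle=o(\lambda).\tag{4.5}$$
Let $\omega$ be the modulus of continuity of $\varphi$, and fix $\delta>0$. For $0\le z\le\delta$, monotonicity of $T_k$ gives $y_k(x+z)\ge y_k(x)-\omega(\delta)$. Since $y_k(z)$ and $y_k(0)$ have the same mean, it follows that $\mathrm{Ex}|y_k(z)-y_k(0)|\le2\omega(\delta)$. We also have
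$$y_k(e)-y_{k-1}(e)\le\omega(\delta)+\frac1\delta\int_0^\delta(y_k-y_{k-1})(e+z)\,dz+\frac1\delta\int_0^\delta|y_{k-1}(e+z)-y_{k-1}(e)|\,dz.$$

Customers with $D_v\le\delta$ contribute at most $\delta\lambda$ to (4.5). For the other members of $\mathcal L_k$, the intervals $[e_v,e_v+\delta)$ are disjoint. The middle term therefore contributes at most $\mathrm{Ex}[y_k-y_{k-1}]/\delta$, and these contributions sum to at most $1/\delta$. By (4.4), the other two terms contribute at most $3\omega(\delta)$ for each server. The total is at most $\lambda(\delta+3\omega(\delta))+1/\delta$, which proves (4.5).

**Sorting by lead time.** The main step is to prove that
$$y_{\lfloor u\lambda\rfloor}\to u\quad\text{in probability, for every }0\le u<p.\tag{4.6}$$
By (4.3), the customers with $U_v<u$ and $H_v>k$ have rate $\lambda\,\mathrm{Ex}(u-y_k)_+$. Together with (4.1) and $L_v\le H_v$, this shows that (4.6) for a given $u$ implies that
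$$\{U_v<u\},\ \{H_v\le u\lambda\}\text{ and }\{L_v\le u\lambda\}\text{ differ by negligible classes}.\tag{4.7}$$

Statement (4.6) is trivial for $u=0$. Assume it for some $u_0<p$, and put
$$\eta=\min\left\{\frac{p-u_0}{2e^\alpha},\ \frac1{2K(e^\alpha+3)}\right\},\qquad k_0=\lfloor u_0\lambda\rfloor,\qquad k_1=k_0+\lfloor\eta\lambda\rfloor.$$
We shall prove (4.6) for $u_0\le u<u_0+\eta$. Finitely many such steps reach any $u<p$.

Call the servers $k_0<k\le k_1$ the *band*. For fixed $0<w\le\alpha$, consider two statements.

$(\mathrm G_w)$ The leading customers in the band with $g_v>w$ are negligible.

$(\mathrm F_w)$ The filling customers with $H_v$ in the band and $D_v>w$ are negligible.

Statement $(\mathrm F_\alpha)$ holds because filling customers have $D_v\le\alpha$. Furthermore, $(\mathrm G_w)$ implies $(\mathrm F_w)$. The customers with $L_v\le k_0<H_v$ are negligible by (4.7). Every other customer counted in $(\mathrm F_w)$ lies in a gap in the band of length greater than $w$, and each such gap holds at most $\alpha/w$ of them.

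We shall confine $y_k$ between the lines
$$b_k^+=u_0+e^w\,\frac{k-k_0}\lambda\qquad\text{and}\qquad b_k^-=u_0+(1-3w)\,\frac{k-k_0}\lambda.$$
Both are at most $(u_0+p)/2$ in the band. In what follows, sums over $k$ run over $k_0<k\le m$, where $m\le k_1$, and error terms are uniform in $m$.

*The upper line.* Assume $(\mathrm F_w)$, and put
$$J_k^+=\mathrm{Ex}\int_{y_{k-1}}^{y_k}(u-b_k^+)_+\,du.$$
Using (4.3), $(\mathrm F_w)$ and (4.2) for the first inequality, and (4.5) and (4.4) for the second, we have
$$\begin{aligned}\lambda e^{-w}\sum_kJ_k^+&\le\sum_k\langle(y_k(e_v)-b_k^+)_+;v\in\mathcal L_k\rangle+o(\lambda)\\&\le\sum_k\mathrm{Ex}(y_{k-1}-b_k^+)_++o(\lambda).\end{aligned}\tag{4.8}$$
The increment of $\frac12\mathrm{Ex}(y_k-b_k^+)_+^2$ from $k-1$ to $k$ is
$$J_k^+-\frac{e^w}\lambda\,\mathrm{Ex}(y_{k-1}-b_k^+)_++O(\lambda^{-2}).$$
By (4.8), these increments sum to at most $o(1)$. The value at $k_0$ is $o(1)$ by the inductive hypothesis. Hence
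$$\mathrm{Ex}(y_m-b_m^+)_+^2=o(1).\tag{4.9}$$
Substituting this in the second inequality of (4.8) gives
$$\sum_k\langle(y_k(e_v)-b_k^+)_+;v\in\mathcal L_k\rangle=o(\lambda).\tag{4.10}$$

These conclusions hold in particular for $w=\alpha$. Then (4.9) shows that $\Pr[y_{k_1}=p]\to0$. Also, $g_v>\alpha$ implies $y_k(e_v)=p$ by (4.2), so (4.10) proves $(\mathrm G_\alpha)$.

*The lower line.* Assume $(\mathrm G_w)$, and hence $(\mathrm F_w)$. Call a leading customer in the band *exceptional* if $g_v>w$ or $\theta_v>2w$.

The exceptional customers are negligible. For $g_v>w$ this is the assumption. For $\theta_v>2w$, note that an added customer with $H$ in the band and $\theta>2w$ has $w<D<2w$ with conditional probability $e^{-w}-e^{-2w}>0$. It is then counted in $(\mathrm F_w)$.

The complement of $B_k$ is the union of the intervals $[e_v,x_v+\theta_v)$ for $v\in\mathcal L_k$. If $v$ is not exceptional, its interval lies in $[e_v,e_v+3w)$. If $v$ is exceptional, the part of its interval to the right of $x_v-\alpha$ has length at most $2\alpha$. At every other point $x$ of that interval we have $T_k(x)=t_v\ge x$, and hence $y_k(x)=p$.

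Put $Y_k(x)=(b_k^--y_{k-1}(x))_+$, which lies in $[0,1]$. Apply (4.4) to the function $x\mapsto\int_0^{3w}Y_k(x+z)\,dz$. The preceding paragraph then yields
$$\mathrm{Ex}[Y_k(0);0\notin B_k]\le3w\,\mathrm{Ex}[Y_k(0)]+2\alpha\langle1;v\in\mathcal L_k\text{ exceptional}\rangle+\Pr[y_k=p].$$
The last two terms sum to $o(\lambda)$ over the band.

Now put
$$J_k^-=\mathrm{Ex}\int_{y_{k-1}}^{y_k}(b_k^--u)_+\,du.$$
Using first (4.3), then (4.2) and (4.5), and finally the equality in (4.4), we obtain
$$\begin{aligned}\lambda\sum_kJ_k^-&\ge\sum_k\langle(b_k^--U_v)_+;v\in\mathcal L_k\rangle\\&\ge\sum_k\langle Y_k(e_v);v\in\mathcal L_k\rangle-o(\lambda)\\&\ge(1-3w)\sum_k\mathrm{Ex}[Y_k(0)]-o(\lambda).\end{aligned}\tag{4.11}$$
The increment of $\frac12\mathrm{Ex}(b_k^--y_k)_+^2$ from $k-1$ to $k$ is
$$-J_k^-+\frac{1-3w}\lambda\,\mathrm{Ex}[Y_k(0)]+O(\lambda^{-2}).$$
Summing as before gives
$$\mathrm{Ex}(b_m^--y_m)_+^2=o(1).\tag{4.12}$$
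Thus $\mathrm{Ex}[Y_k(0)]=o(1)$ uniformly in the band. Summing the same increments once more shows that $\sum_kJ_k^-=o(1)$. The first inequality in (4.11) now gives
$$\sum_k\langle(b_k^--U_v)_+;v\in\mathcal L_k\rangle=o(\lambda).\tag{4.13}$$

*Shrinking the gaps.* Continue to assume $(\mathrm G_w)$, and fix a small $\varepsilon>0$. By (4.10) and (4.13), all but a negligible class of the leading customers in the band satisfy
$$U_v\ge b_k^--\varepsilon\qquad\text{and}\qquad y_k(e_v)\le b_k^++\varepsilon<p,$$
where $k=L_v$. For these customers, (4.2) gives $0<U_v\le y_k(e_v)<p$ and
$$g_v=a(U_v)-a(y_k(e_v))\le K\bigl((e^w-1+3w)\eta+2\varepsilon\bigr)\le\frac w2+2K\varepsilon.$$
Here we have used $e^w-1\le e^\alpha w$ and the definition of $\eta$.

Thus $(\mathrm G_w)$ implies $(\mathrm G_{2w/3})$. Starting from $(\mathrm G_\alpha)$, we obtain (4.9) and (4.12) for arbitrarily small $w$. The slopes $e^w$ and $1-3w$ both tend to $1$ as $w\to0$. This completes the inductive step, and proves (4.6).

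**The limit law.** We now have (4.7) for every $u<p$. Letting $u$ increase to $p$ shows that the customers with $U_v<p$ and $L_v>p\lambda$ are negligible. We call them *strays*; if $p=0$ there are none. Using (4.1), we conclude that
$$\Pr[L\le u\lambda]\to u\qquad(0\le u\le p),\tag{4.14}$$
and that $L/\lambda-U\to0$ in probability on the event $U<p$. Since $U=\bar F(A)$ on this event, the last assertion of Theorem 3 follows.

It remains to place the customers with lead time zero. Suppose that such a customer $v$ is refused by a server of index greater than $p\lambda$. The obstacle is either a stray that booked earlier, or another customer with lead time zero whose interval covers $x_v$.

By Mecke's formula, the expected number of obstacles of the first kind is at most the sum of the rate and the load of the strays, which is $o(\lambda)$. The number of the second kind is at most a Poisson variable with mean $(1-p)\lambda$. Therefore, for every $\varepsilon>0$,
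$$\Pr[L>(1+\varepsilon)\lambda]\to0.\tag{4.15}$$

A filling customer on a server beyond $p\lambda$ lies in the gap of a customer that booked earlier but starts later. That customer has positive lead time, and so is a stray. These filling customers have load at most $\alpha$ times the rate of the strays, and are therefore negligible. Since each $\mathcal L_k$ has rate at most $1$, we obtain
$$\Pr[u\lambda<L\le u'\lambda]\le u'-u+o(1)\qquad(p\le u<u').$$
Together with (4.14) and (4.15), this shows that the distribution of $L/\lambda$ tends to the uniform distribution on $[0,1]$.

Finally, $L-1$ is at most the number of other intervals meeting that of the typical customer. Given $D$, this number is Poisson with mean $\lambda(1+D)$. Every moment of $L/\lambda$ is therefore bounded as $\lambda\to\infty$, and so the moments converge as well. This completes the proof of Theorem 3.

## 5. Conclusion

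Several questions remain open. Theorem 1 gives no rate of convergence, and says nothing about the ratio $\mathrm{FF}/\chi$ when $\kappa=0$. We have no lower bound matching (1.4), and do not know whether its error term can be reduced to $O(n^{1-\delta})$ for interval graphs. More generally, it would be interesting to know how large $\chi$ must be, as a function of $n$, for first fit in random order to be asymptotically optimal on all interval graphs.

The proof of Theorem 3 uses exponential service times in (4.4), and uses the hypothesis on lead times to shrink the gaps. We do not know whether the uniform law persists for constant service times, or for unbounded lead times.
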